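# On Helly's Theorem: The Number of Oracle Calls per Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brieden and Gritzmann showed that WEAK FAT HELLY, an algorithmic Helly-type problem for $m$ convex bodies and $k$ test bodies in $\mathbb R^d$, can be solved in oracle-polynomial time. This paper determines, up to a logarithmic factor, how many oracle calls a deterministic algorithm needs when $m$ is large and the precision is high. Let $n=d+k$, and let $L$ be the number of bits of precision. For each fixed $\eta>0$, $O_\eta(mn^{2+\eta}\log L)+n^{O_\eta(1)}L$ calls to the $m$ bodies suffice in oracle-polynomial time. With unrestricted running time, $O(mn^2\log n+n^6L\log^2n)$ calls suffice. Conversely, for large $n$ and sufficiently small error bounds, every deterministic algorithm needs $\Omega(mn^2)$ calls.

## 1. Introduction

Let $K_1,\dots,K_m$ be *convex bodies* in $\mathbb R^d$, that is, nonempty compact convex sets. *Helly's theorem* offers the following alternative:

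> *Either the bodies have a common point, or some $d+1$ or fewer of them have none.*

Brieden and Gritzmann [5] studied the task of producing the point or the small subfamily when the bodies are given by oracles. Their main tractability result covers a more general task, in which the point is replaced by a translate of a Minkowski convex combination of $k$ given bodies. They solve it in oracle-polynomial time.

The purpose of this paper is to find out how often the oracles have to be consulted. A cutting-plane method that checks each of its points against all bodies makes a number of calls *per body* proportional to the number of bits of precision. We show that for large families this dependence can be removed without randomization. What remains is, up to a logarithmic factor, the square of the Helly number $d+k$, and at high precision this square cannot be avoided.

Section 2 describes the model, states the results, and compares them with earlier work. Section 3 contains the algorithms, and Section 4 the lower bound. For Helly's theorem and its relatives see [10]; for the algorithmic theory of convex bodies see [17].

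## 2. The Helly-Type Problems and the Main Results

We use the oracle Turing machine model of [17] and [5]. Throughout, $d\ge2$, logarithms are binary, and $\mathbb B^d$ is the Euclidean unit ball. For $\delta>0$ put
$$K(\delta)=K+\delta\mathbb B^d,\qquad K(-\delta)=\{x:x+\delta\mathbb B^d\subset K\}.$$
A body is *circumscribed* if the radius of a ball about the origin that contains it is given. It is *well-bounded* if a positive lower bound for its inradius is given as well.

Let $A_1,\dots,A_k$ be convex bodies. Let $T^k$ be the simplex of all $z=(\zeta_1,\dots,\zeta_k)\ge0$ with $\sum\zeta_j=1$, and put $A[z]=\sum\zeta_jA_j$. A *weak containment oracle* for $K$ receives rational $a\in\mathbb R^d$, $z\in T^k$ and $\delta>0$. It either asserts that $a+A[z]\subset K(\delta)$, or returns a rational vector $c$ with $\|c\|_\infty=1$ such that, for some $u\in a+A[z]$,
$$c^Tx\le c^Tu+\delta\qquad\text{for all }x\in K(-\delta).$$
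Answers have size polynomial in the size of the query. For $k=1$ and $A_1=\{0\}$ this is the usual *weak separation oracle*.

**Weak Fat Helly Problem** [5]. *The input consists of well-bounded bodies $A_1,\dots,A_k$ with weak separation oracles, $m\ge d+k$ circumscribed bodies $K_1,\dots,K_m$ with weak containment oracles, and a rational $\varepsilon>0$. Find rational $a$ and $z\in T^k$ with $a+A[z]\subset K_i$ for all $i$, or a set $I$ of at most $d+k$ indices such that $\bigcap_{i\in I}K_i(-\varepsilon)$ contains no set $a+A[z]$.*

The *Weak Helly Problem* is the same task for $k=1$ and $A_1=\{0\}$. In both problems we may assume that $\varepsilon\le1$ and that all bodies lie in $R\mathbb B^d$ for a given integer $R\ge1$. Put
$$n=d+k,\qquad L=\lceil\log(nR/\varepsilon)\rceil .$$
By a *call* we mean a call to the oracle of one of the bodies $K_i$. Our algorithms use the oracles of the $A_j$ only to approximate $O(kn^2L)$ values of support functions, whatever the size of $m$.

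Theorems 2.1 and 2.2 of [5] state that both problems can be solved in oracle-polynomial time. Our first result strengthens them.

**Theorem 2.1.** *For each fixed $\eta>0$, WEAK HELLY and WEAK FAT HELLY can be solved deterministically in oracle-polynomial time with*
$$O_\eta\bigl(m\,n^{2+\eta}\log L\bigr)+n^{O_\eta(1)}L$$
*calls.*

If only calls are counted, the cost per body becomes independent of the precision.

**Theorem 2.2.** *WEAK HELLY and WEAK FAT HELLY can be solved by a deterministic algorithm, with no bound on its running time or on the size of its queries, that makes*
$$O\bigl(m\,n^2\log n+n^6L\log^2n\bigr)$$
*calls.*

The exponent 2 is best possible.

**Theorem 2.3.** *There is a constant $n_0$ with the following property. Let $m\ge n\ge n_0$ and $R=n$. Every deterministic algorithm, whatever its running time, makes at least $10^{-5}mn^2$ calls on some instance of*

(i) *WEAK HELLY, if $\varepsilon\le2^{-d^5}$;*

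(ii) *WEAK FAT HELLY, for any given $d\ge2$ and $k\ge1$ with $d+k=n$, if $\varepsilon\le m^{-n^7}$.*

For instance, if $n\ge n_0$, $m\ge n^{12}$, $R=n$ and $\varepsilon=m^{-n^7}$, the optimal number of calls for either problem lies between $\Omega(mn^2)$ and $O(mn^2\log n)$. The factor $\log n$ remains open. The lower bound makes no claim about randomized algorithms or low precision, and the additive terms have not been optimized.

The best earlier deterministic bound known to us for small $\varepsilon$ is $O(mnL)$. For exact oracles it results from applying Vaidya's method [20] to the intersection; the deterministic protocol of Vempala, Wang, and Woodruff [21, Theorem 11.4] also polls every body in every iteration. Theorems 2.1 and 2.2 improve on this once $m$ and $L$ exceed suitable polynomials in $n$.

A bound additive in $m$ and $L$ was obtained on the line by Gao *et al.* [15]. Clarkson's algorithms [9] separate the number of constraints from the cost of solving small subproblems, but they are randomized. Their derandomization in [7] needs explicit constraints and is exponential in the dimension. The bounds of [6] are polynomial in $1/\varepsilon$, and those of [11] gain only when each function involves few variables. Avis and Houle [1] combine common points of small subfamilies, as we do, but in a different model.

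Several of our tools are borrowed. The rescaling in Lemma 3.3 is a form of Forster's transform [13]. Its use for centerpoints is due to Cherapanamjeri [8] and, in the homogeneous form needed here, to Dutta and Dutta [12]. The latter also show that small independent samples contain the resulting center in their convex hull. Lemma 3.5 is a geometric overlap statement in the spirit of [14], with parameters polynomial in the dimension. Its proof uses limited independence as in [2] and the successive corrections of [16]. The reweighting in Theorem 2.1 is Clarkson's. The proof of Theorem 2.2 is related to sampling against adaptive adversaries [3], and Section 4 uses a resisting oracle in the sense of [19].

## 3. Algorithms for WEAK HELLY and WEAK FAT HELLY

The following notation is used in this section:

- $p=n-1$ and $\sigma=\varepsilon/(8Rn)$;
- $\kappa=1/(48n)$ and $\beta=1/(192n)$;
- $e_1,\dots,e_p$ is the standard basis of $\mathbb R^p$, and $Y_p=\operatorname{conv}\{\pm e_1,\dots,\pm e_p\}$;
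- $\bar n$ is the power of two with $n\le\bar n<2n$;
- the *frame* $F(x,\rho)$ of radius $\rho$ is the list of length $\bar n$ consisting of $x+\rho e_1,\dots,x+\rho e_p$ and copies of $x$;
- $\operatorname{avg}$ is the average over a list, with multiplicities.

Both algorithms follow the same plan:

> An ellipsoid method proposes points, and each point is shown to only a few bodies. A rejection advances the ellipsoid method, and many rejections yield the small subfamily. Otherwise the accepted points are distributed so evenly that their convex hulls, one for each body, have a common point. That point need not have been shown to any body.

We identify $x=(a,\zeta_1,\dots,\zeta_{k-1})\in\mathbb R^p$ with the pair $(a,z)$, where $\zeta_k=1-\sum_{j<k}\zeta_j$. Define the closed convex sets
$$\begin{aligned}
Q_i&=\{x:z\in T^k,\ a+A[z]\subset K_i\},\\
Q_i^\delta&=\{x:z\in T^k,\ a+A[z]\subset K_i(\delta)\},\\
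Q_i^-&=\{x:\zeta_1,\dots,\zeta_k\ge\varepsilon/(4Rk),\ a+A[z]\subset K_i(-\varepsilon/2)\}.
\end{aligned}$$
Note that $Q_i^-\subset[-2R,2R]^p$. The first lemma shows that it suffices to find a rational point of $\bigcap_iQ_i$, or at most $n$ sets $Q_i^-$ with empty intersection.

**Lemma 3.1.** *Let $0<\delta\le\sigma$ be rational.*

(i) *If $x+\delta\mathbb B^p\subset Q_i^\delta$, then $x\in Q_i$.*

(ii) *If $\bigcap_{i\in I}Q_i^-=\emptyset$, then $\bigcap_{i\in I}K_i(-\varepsilon)$ contains no set $a+A[z]$.*

(iii) *There is an oracle-polynomial-time **test** of an index $i$ at a rational point $x$ that makes at most one call. Either it **accepts**, and then $x\in Q_i^\delta$; or it **rejects** and returns a rational $g$ with $\|g\|_\infty=1$ and $g^Tx'\le g^Tx-\sigma$ for all $x'\in Q_i^-$.*

*Proof.* In (i) we have $a+A[z]+\delta\mathbb B^d\subset K_i+\delta\mathbb B^d$, and the ball may be cancelled.

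For (ii), suppose that $a+A[z]\subset K_i(-\varepsilon)$ for all $i\in I$. Put $\lambda=\varepsilon/(4R)$ and $z'=(1-\lambda)z+(\lambda/k)(1,\dots,1)$. Then $A[z']\subset A[z]+2\lambda R\mathbb B^d$, so $(a,z')\in Q_i^-$ for all $i\in I$.

For (iii), if some $\zeta_j$ is negative, return the gradient of $-\zeta_j$. Otherwise call the oracle of $K_i$ with $(a,z,\delta)$, and accept if it asserts containment. Suppose it returns $c$, and let $h_j=\max_{y\in A_j}c^Ty$. If $(a',z')\in Q_i^-$, then $a'+A[z']+(\varepsilon/2-\delta)\mathbb B^d\subset K_i(-\delta)$. Hence
$$c^Ta'+\sum_j\zeta_j'h_j+\frac\varepsilon2-\delta\le c^Ta+\sum_j\zeta_jh_j+\delta .$$
Since the $A_j$ are well-bounded, weak optimization [17, Corollary 4.2.7] yields rationals $\gamma_j$ with $|\gamma_j-h_j|\le\varepsilon/16$ in oracle-polynomial time. (For WEAK HELLY take $\gamma_1=0$.) As $\delta\le\varepsilon/16$, the vector $g_0=(c,\gamma_1-\gamma_k,\dots,\gamma_{k-1}-\gamma_k)$ satisfies $g_0^T(x'-x)\le-\varepsilon/4$ on $Q_i^-$. Also $1\le\|g_0\|_\infty\le2Rn$. Return $g_0/\|g_0\|_\infty$. $\square$

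Next we need an ellipsoid method whose steps have short descriptions.

**Lemma 3.2.** *There is a polynomial-time procedure that maintains a rational **current point** $x\in\mathbb R^p$ and changes it by a **cut** whenever it is handed a rejection at a point of $F(x,\sigma/2)$. It has the following properties.*

(i) *After $s_0=O(n^2L)$ cuts it outputs a set $I$ with $|I|\le n$ and $\bigcap_{i\in I}Q_i^-=\emptyset$.*

(ii) *Each cut is described by a symbol from a fixed alphabet of size $2^{O(n^2\log n)}$, and these symbols determine the current point.*

(iii) *All frames $F(x,\sigma/2)$ lie in $[-\Delta,\Delta]^p$, where $\Delta=2^{s_0+4}nR$.*

*Proof.* For a unit vector $v$, the half-ball $\{y\in\mathbb B^p:v^Ty\le0\}$ lies in $b+D\mathbb B^p$, where
$$b=-\frac v{p+1},\qquad D=\frac p{\sqrt{p^2-1}}\,(\mathrm{Id}-vv^T)+\frac p{p+1}\,vv^T,\qquad\det D\le e^{-1/(2n)};$$
see [17, Chapter 3]. The eigenvalues of $D$ lie in $[2/3,6/5]$.

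Approximate the entries of $b$ and of $(1+1/(8n^2))D$, to within $n^{-C}$, by integer multiples of $n^{-C}$, where $C$ is a large absolute constant. This gives $b'$ and a nonsingular $D'$ with
$$b+D\mathbb B^p\subset b'+D'\mathbb B^p,\qquad|\det D'|\le e^{-1/(4n)},\qquad\|b'\|\le1,\qquad\|D'\|\le2 .$$
The inclusion follows by comparing support functions. The pair $(b',D')$ is the symbol.

Keep an ellipsoid $x+B\mathbb B^p$, initially $4nR\,\mathbb B^p$. For a rejection with vector $g$, take $v=B^Tg/\|B^Tg\|$ and replace $(x,B)$ by $(x+Bb',BD')$. The sizes of all numbers stay polynomial, and (ii) and (iii) hold.

If the $s$th cut is made at $x_s$ and comes from the index $i_s$, then
$$g_s^Ty\le g_s^Tx_s-\sigma/2\tag{1}$$
for all $y\in Q_{i_s}^-$. Choose $s_0=O(n^2L)$ so that $e^{-s_0/(4n)}(8nR)^p<(\sigma/n)^p$. If some $y\in[-2R,2R]^p$ satisfied all $s_0$ inequalities (1), then the cube of edge length $\sigma/n$ centered at $y$ would lie in every ellipsoid. This contradicts the volume bound.

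So the inequalities (1) and those of the box are inconsistent. Deleting inequalities one at a time, with the help of linear programming, gives a minimal inconsistent subsystem. By Helly's theorem it has at most $n$ members. Let $I$ consist of the indices $i_s$ that occur in it. $\square$

From now on it is understood that an algorithm stops as soon as $s_0$ cuts have been made. The next lemma supplies the candidate for the common point.

**Lemma 3.3.** *Let $X$ be a concatenation of $V$ rational frames of radius $\rho\le1$ in $[-\Delta,\Delta]^p$, where $\Delta\ge1$. Put*
$$H=nV\lceil\log(\bar nV\Delta^2/\rho^2)\rceil,\qquad r=\kappa\rho\,2^{-H}/(6n).$$
*In polynomial time one can compute rationals $\alpha_x\in[2^{-H},1]$, $x\in X$, such that for a suitable nonsingular matrix $W$ the vectors $u_x=\alpha_xW\binom x1\in\mathbb R^n$ satisfy*
$$\|u_x\|^2\le8n,\qquad\operatorname{avg}u_xu_x^T=\mathrm{Id}.$$
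*Let $\mu=\operatorname{avg}u_x$ and $\operatorname{cen}(X)=\sum\alpha_xx/\sum\alpha_x$. Let $f$ be an affine function on $\mathbb R^p$, and define $w$ by $w^Tu_x=\alpha_xf(x)$. Then $f\ge0$ on $\operatorname{cen}(X)+rY_p$ in each of the following cases:*

(a) *$w^T\mu\ge\kappa\|w\|$;*

(b) *$f$ is negative on at most a fraction $1/(32n)$ of $X$.*

*Proof.* Put $v_x=\alpha_x\binom x1$ and $G=\sum v_xv_x^T$, starting with all $\alpha_x=1$. As long as some $x$ has $v_x^TG^{-1}v_x>4/V$, halve $\alpha_x$. This multiplies $\det G$ by $1-\frac34v_x^TG^{-1}v_x\le e^{-3/V}$.

Initially $\det G\le(\bar nV\Delta^2)^n$. After $j$ halvings some frame has undergone at most $j/V$ of them, and this frame alone gives $\det G\ge4^{-j/V}\rho^{2p}$. Since $3-\ln4>1$, it follows that $j\le H$. At termination $W=(G/(\bar nV))^{-1/2}$ has the required properties, because $4\bar n\le8n$.

In case (a) we have $f(\operatorname{cen}(X))=w^T\mu/\operatorname{avg}\alpha_x\ge\kappa\|w\|$. Moreover $|f|\le2^H\sqrt{8n}\,\|w\|$ on $X$. Looking at one frame, we see that every partial derivative of $f$ has absolute value at most $6n2^H\|w\|/\rho$. The assertion follows.

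In case (b) we may assume that $\|w\|=1$. Since $\operatorname{avg}(w^Tu_x)^2=1$ and $|w^Tu_x|\le\sqrt{8n}$, we have $\operatorname{avg}|w^Tu_x|\ge1/\sqrt{8n}$. The negative part of $w^Tu_x$ has average at most $\sqrt{8n}/(32n)=1/(4\sqrt{8n})$. Hence $w^T\mu\ge1/(2\sqrt{8n})\ge\kappa$, and (a) applies. $\square$

We now show that a sample of little more than $n$ points surrounds the center, even if it is only slightly random.

**Lemma 3.4.** *Let $U$ be a list of vectors in $\mathbb R^n$ with $\|u\|^2\le8n$, with mean $\mu_U$, and with $S=\operatorname{avg}uu^T\succeq\frac12\mathrm{Id}$. Let $\Gamma\ge2$ be an integer, and let $t$ be even with $\Gamma^t\ge72n^{3/2}$. Draw $t$ independent batches, each consisting of $q=64nt^2\Gamma^4$ uniform, $t$-wise independent members of $U$. With probability at least $1-2nt|U|\Gamma^{-t}$, every $w$ with $w^Tu\ge0$ on the whole sample satisfies $w^T\mu_U\ge2\kappa\|w\|$.*

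*Proof.* Put $\|y\|_*=\max_{u\in U}|u^TS^{-1}y|$. Then $\|y\|_*\le6\sqrt n\,\|y\|$. Since $y=\operatorname{avg}(u^TS^{-1}y)u$, also $\|y\|\le3\sqrt n\,\|y\|_*$. Let $\theta_b=\theta_1\Gamma^{1-b}$, normalized by $\sum_{b=1}^t\theta_b=1$; thus $\theta_1\ge1/2$.

Let $y_1$ be one of the $2n$ vectors of length $1/(12\sqrt n)$ on the coordinate axes. Then $\|y_1\|_*\le\theta_1$. For $b=1,\dots,t$ define
$$\varphi_b(u)=\theta_b+u^TS^{-1}y_b,\qquad y_{b+1}=\theta_b\mu_U+y_b-\frac1q\sum_{u\text{ in batch }b}\varphi_b(u)\,u .$$
Condition on the earlier batches, and suppose that $\|y_b\|_*\le\theta_b$. Then $0\le\varphi_b\le2\theta_b$ on $U$, and $\operatorname{avg}\varphi_b(u)u=\theta_b\mu_U+y_b$.

Fix $u'\in U$. For uniform $u$, the variable $Z=\varphi_b(u)\,u'^TS^{-1}u/\theta_b$ satisfies $|Z|\le32n$ and $\mathbb EZ^2\le4u'^TS^{-1}u'\le64n$. Let $Z_1,\dots,Z_q$ be the values of $(Z-\mathbb EZ)/(64n)$ on batch $b$, and put $\nu=q/(64n)=t^2\Gamma^4$. Then $|Z_j|\le1$ and $\sum\mathbb EZ_j^2\le\nu$.

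In the expansion of $\mathbb E(\sum Z_j)^t$, every term in which some index occurs exactly once vanishes. Group the other terms by the partition of the $t$ factors into classes with equal index. There are at most $t^t$ partitions, each with at most $t/2$ classes, so the moment is at most $t^t\nu^{t/2}$. Therefore
$$\Pr\bigl(|u'^TS^{-1}y_{b+1}|>\theta_b/\Gamma\bigr)=\Pr\Bigl(\Bigl|\sum Z_j\Bigr|>\nu/\Gamma\Bigr)\le(t^2\Gamma^2/\nu)^{t/2}=\Gamma^{-t}.$$

Take the union bound over $u'$, $b$ and $y_1$. With the stated probability, for each choice of $y_1$ all $\varphi_b$ are nonnegative and $\|y_{t+1}\|\le3\sqrt n\,\Gamma^{-t}\le1/(24n)$. Summing the recursion shows that $\mu_U+y_1-y_{t+1}$ is a nonnegative combination of the sample. Given $w$ as in the statement, choose $y_1$ with $w^Ty_1\le-\|w\|/(12n)$. Then $w^T\mu_U\ge\|w\|/(24n)$. $\square$

The next lemma turns this into a schedule that can be fixed before the frames are known.

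**Lemma 3.5.** *Fix $\eta>0$. There are integers $\ell=O_\eta(n^{1+\eta})$ and $\omega=n^{O_\eta(1)}$, with $\omega\ge4$ even, such that for every perfect square $V\ge1$ one can construct in polynomial time $V\omega$ lists, called **slots**, with the following properties. Each slot consists of $\ell$ positions in $\{1,\dots,V\}\times\{1,\dots,\bar n\}$.*

(i) *Each $v\in\{1,\dots,V\}$ occurs as a first coordinate exactly $\omega\ell$ times in all.*

(ii) *Let $X$ be any list as in Lemma 3.3, and interpret $(v,j)$ as the $j$th point of its $v$th frame. Then, for all but at most $\beta V\omega$ slots, the convex hull of the points of the slot contains $\operatorname{cen}(X)+rY_p$.*

*Proof.* We use the explicit $8$-regular Margulis–Gabber–Galil multigraph on $V$ vertices. All eigenvalues of its random walk matrix on the complement of the constants have absolute value at most $5\sqrt2/8<0.9$ [18, Theorem 8.2]. Choose $j_0=O(\log n)$ with $72n^2(0.9)^{2j_0}\le\beta\kappa^2/2$. Let $U_v$ list all positions in the frames at the ends of the $8^{j_0}$ walks of length $j_0$ from $v$. Its length is a power of two and is $n^{O(1)}$.

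Let $\Gamma=\lceil n^{\eta/4}\rceil$. Choose an even $t$, depending only on $\eta$, such that $\Gamma^t\ge72n^{3/2}$ and $2nt|U_v|\Gamma^{-t}\le\beta/2$ for all $n\ge3$. Take the smallest field of characteristic two with at least $\max\{q,|U_v|\}$ elements. Evaluating a uniform polynomial of degree less than $t$ at $q$ fixed elements, and keeping $\log|U_v|$ bits of each value, gives one batch as in Lemma 3.4.

A slot is specified by a vertex $v$ and $t$ such polynomials, and consists of the resulting $\ell=tq$ members of $U_v$. The number $\omega$ of $t$-tuples of polynomials is $n^{O_\eta(1)}$. In a uniformly random slot every entry has a uniform first coordinate, since the graph is regular. This gives (i).

For (ii), let $\Psi(v)$ be the average of $(u_x,u_xu_x^T)$ over the $v$th frame, regarded as a vector in $\mathbb R^{n+n^2}$. Then $\|\Psi(v)\|^2\le72n^2$, and the mean of $\Psi$ is $(\mu,\mathrm{Id})$. By the eigenvalue bound, the average of $(u_x,u_xu_x^T)$ over $U_v$ has mean squared distance at most $\beta\kappa^2/2$ from $(\mu,\mathrm{Id})$. So this distance is at most $\kappa$ for all but a fraction $\beta/2$ of the vertices.

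For such a vertex, Lemma 3.4 applies to the vectors at the positions $U_v$, and $\|\mu_{U_v}-\mu\|\le\kappa$. Hence for all but a fraction $\beta/2$ of its slots, each affine function that is nonnegative on the slot satisfies condition (a) of Lemma 3.3. The assertion follows by separation. $\square$

*Proof of Theorem 2.1.* Let $V$ be the least perfect square with $V\ge\min\{s_0,m/\omega\}$. Partition the indices into $m'=V\omega/2$ *groups*, possibly empty, each of size at most $\lceil m/m'\rceil$. Take $r$ from Lemma 3.3 for $V$ frames of radius $\sigma/2$ and the bound $\Delta$ of Lemma 3.2. All tests use $\delta=r/(2n)$, which has polynomial size.

Give every group weight $1$, and perform $J=64n\lceil\log m'\rceil$ rounds as follows.

1. Assign to each group $\lceil m'\lambda\rceil$ slots of its own, where $\lambda$ is its share of the total weight. At most $2m'=V\omega$ slots are needed.
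2. Treat $v=1,\dots,V$ in turn. Let $x$ be the current point. For each occurrence of a position $(v,j)$ in an assigned slot, test all members of the group owning the slot at the $j$th point of $F(x,\sigma/2)$. If a test rejects, make a cut and begin the treatment of $v$ again. If none rejects, declare $F(x,\sigma/2)$ to be the $v$th frame of the round.
3. Let $X$ be the list of these frames, and compute $c=\operatorname{cen}(X)$. A group *passes* if the convex hull of the points in its slots contains $c+rY_p$; this is checked by linear programming. Double the weight of every group that does not pass.

If the group of $i$ passes, then $c+rY_p\subset Q_i^\delta$. Since $\delta\mathbb B^p\subset(r/2)Y_p$, Lemma 3.1(i) gives $F(c,r/2)\subset Q_i$.

By Lemma 3.5(ii), the groups that do not pass own at most $2\beta m'$ slots. They therefore carry at most a fraction $2\beta$ of the weight. If a group misses $j$ of the $J$ rounds, then $2^j\le m'(1+2\beta)^J$, whence
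$$j\le\log m'+3\beta J\le J/(32n).$$
Let $X^*$ be the concatenation of the $J$ frames $F(c,r/2)$. Each $Q_i$ contains all but a fraction $1/(32n)$ of $X^*$. By Lemma 3.3(b), applied to $X^*$ with $\Delta+1$ in place of $\Delta$, the point $\operatorname{cen}(X^*)$ lies in every $Q_i$. This point is the output.

All steps take oracle-polynomial time. In Step 2 there are at most $JV+s_0$ attempts altogether, and each makes at most $\omega\ell\,(1+2m/(V\omega))$ calls. We have $V\omega\le4m+4\omega$ and $s_0m/V\le\max\{m,s_0\omega\}$. Hence the number of calls is
$$O\bigl(J\ell\,(m+\omega)+s_0\omega\ell\bigr).$$
Finally $m'\le2s_0\omega$, so $J=O_\eta(n\log(nL))$. Using $\eta/2$ in place of $\eta$ absorbs the factor $\log n$. $\square$

For Theorem 2.2 the rounds are replaced by a separate schedule for each index. The schedule is read from a table, and we show that one table works against all oracles. We need the $\varepsilon$-net theorem in the following form [4, Appendix A2]. Suppose that a family of subsets of a finite probability space has at most $\Pi$ traces on any $2s$ points, and that $s\ge8/\gamma$. Then $s$ independent samples miss some member of measure at least $\gamma$ with probability at most $2\Pi\,2^{-\gamma s/2}$.

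*Proof of Theorem 2.2.* Put $\theta=1/(288n)$ and $\Lambda=\lceil C_0n^2\log n\rceil$, where $C_0$ is a constant to be chosen. Let $(\xi_{t,i,j})$ be a table of numbers in $[0,1]$.

*The algorithm.* Each index $i$ has a *level* $\lambda_i$, initially $0$, and a current *epoch*, initially empty. In step $t$, let $\tau_t$ be the largest integral power of two with
$$\tau_t\sum_i2^{\lambda_i}\le\theta .$$
Let $x$ be the current point. Test $i$ at the $j$th point of $F(x,\sigma/2)$ if and only if
$$\xi_{t,i,j}\le1-\exp\bigl(-\Lambda2^{\lambda_i}\tau_t/\bar n\bigr).$$
If some test rejects, make one cut; the step is then *void* and has no other effect. Otherwise it is *valid*. Each point of the frame then receives mass $\tau_t/\bar n$ and is added to the current epoch of every index.

The *defect* of an epoch of $i$ is the largest mass of its points in a set $\{f<0\}$, where $f$ is affine and nonnegative at all points of the epoch at which $i$ was tested. After each valid step the levels are updated:

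- If the defect exceeds $\theta2^{-\lambda_i}$, the epoch *fails* and $\lambda_i$ increases by one.
- Otherwise, if $\lambda_i\ge1$ and the mass of the epoch is at least $2^{-\lambda_i}$, the epoch *succeeds* and $\lambda_i$ decreases by one.

In both cases a new epoch begins. The algorithm stops when the total mass $\tau$ of the valid steps is at least $1$. It outputs $\operatorname{cen}(X)$, where $X$ lists the frame of each valid step $t$ with multiplicity $\tau_t/\min_{t'}\tau_{t'}$.

*Correctness.* Since $\tau_t\le\theta2^{-\lambda_i}$, an epoch at level $\lambda$ has mass at most $2^{1-\lambda}$ and defect at most $\theta2^{1-\lambda}$. Fix $i$, and match each failure at level $\lambda$ with the next success at level $\lambda+1$, if there is one.

The defect of a successful epoch is at most $\theta$ times its mass. The defect of its matched failure is at most $4\theta$ times that mass. The unmatched failures and the unfinished last epoch have distinct levels, so their defects total at most $4\theta$. The sum of all defects of $i$ is thus at most $9\theta\tau=\tau/(32n)$.

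By Lemma 3.3(b), the convex hull of the points accepted by $i$ contains $\operatorname{cen}(X)+rY_p$. We bound the number of steps below by a number $N$ that depends only on $m,n,L$. Then $X$ has at most $m2^{N+2}/\theta$ frames, so $\delta\le r/n$ can be fixed in advance. Lemma 3.1(i) now gives $\operatorname{cen}(X)\in Q_i$ for every $i$.

*The number of steps.* Choose an integer $B\ge s_0$, $B=O(s_0n^2\log n)$, such that there are at most $2^B$ sequences of at most $s_0$ cut symbols. Put
$$\Phi=m+B,\qquad N=s_0+4(m+2\Phi)/\theta+1=O(n\Phi).$$
While there have been fewer than $\Phi$ failures, there have been at most $m+2\Phi$ epochs. Summing over the valid steps so far,
$$\sum_t\tau_t\sum_i2^{\lambda_i}=\sum_{\text{epochs}}2^{\text{level}}\cdot\text{mass}\le2(m+2\Phi).$$
Each term on the left exceeds $\theta/2$. So a run that has fewer than $\Phi$ failures in its first $N$ steps ends before step $N$.

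*The choice of the table.* The *transcript* of the first $N$ steps of a run records the numbers $\tau_t$, which steps are void, and the cut symbols. It determines all frames and masses. Since $\tau_{t+1}/\tau_t\in\{\frac12,1,2\}$, there are at most $7^N2^B\le2^{C_1n\Phi}$ possible transcripts, where $C_1$ is an absolute constant independent of $C_0$.

Fix a transcript of total valid mass at most $2$, and choose the entries of the table independently and uniformly. Apply the rules for tests, epochs and levels to the frames and masses of the transcript, without consulting any oracle. Freeze an index at the first step with $\tau_t>\theta2^{-\lambda_i}$. In this formal process the indices evolve independently. If a true run with the given table has this transcript, then it agrees with the formal process.

Condition on the history of $i$ up to the start of an epoch at level $\lambda$. The steps that the epoch can cover are then determined and have mass at most $2^{1-\lambda}$. Add a dummy point to make the mass equal to $2^{1-\lambda}$. The tests prescribed by the table at level $\lambda$ are distributed like the support of an independent sample from the normalized mass, of Poisson size with mean $2\Lambda$. This size is at least $\Lambda$ with probability at least $1-e^{-\Lambda/4}$.

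If the epoch fails, the sample misses a set of the form "up to step $t'$ and in $\{f<0\}$" of normalized mass greater than $\theta/2$. These sets have at most $(2\Lambda+1)^{n+1}$ traces on $2\Lambda$ points. Hence, for sufficiently large $C_0$, the conditional probability of failure is at most
$$e^{-\Lambda/4}+2(2\Lambda+1)^{n+1}2^{-\theta\Lambda/4}\le\chi:=2^{-C_1n-6}.$$

An index never has more successes than failures. So there are at most $4^j$ possible sequences of outcomes up to its $j$th failure, and it has $j$ or more failures with probability at most $(4\chi)^j$. By independence, the probability of at least $\Phi$ failures in all is at most
$$\binom{\Phi+m-1}{m-1}(4\chi)^\Phi\le(16\chi)^\Phi\le\tfrac14\,2^{-C_1n\Phi}.$$

Let $Z$ be the number of tests in those steps of the formal process in which $\tau_t\sum_i2^{\lambda_i}\le\theta$. In a true run every step is of this kind. Given the past, the tests of such a step are independent events whose probabilities sum to at most $\theta\Lambda$. Thus $\mathbb E\,2^Z\le e^{\theta\Lambda N}$, and
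$$\Pr\bigl(Z>2\theta\Lambda N+C_1n\Phi+2\bigr)\le\tfrac14\,2^{-C_1n\Phi}.$$

By the union bound, with probability at least $1/2$ the table avoids both events for all transcripts. With such a table every run ends before step $N$ and makes
$$O(\Lambda\Phi)=O(mn^2\log n+n^6L\log^2n)$$
calls. The required property depends only on finitely many comparisons of table entries with fixed irrational thresholds. A rational table that has it therefore exists, and can be found by exhaustive search before any call is made. $\square$

## 4. Bounding the Number of Calls from Below

The lower bound comes from a game in $\mathbb R^p$, where $p$ now denotes an arbitrary large integer. An adversary maintains a nonempty compact convex *region* $P\subset\mathbb B^p$. In each move a player chooses an index $i\in\{1,\dots,m\}$ and adds a point of $P$ to a set $C_i$, which is initially empty. The adversary may then shrink $P$.

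**Lemma 4.1.** *Let $p$ be sufficiently large and $m\ge p$. The adversary can ensure that, during the first $mp^2/5000$ moves, no point is within distance $2^{-p^5}$ of all the sets $\operatorname{conv}C_i$.*

*Proof.* The adversary plays $\lfloor p/4\rfloor$ *phases*. Each phase has $J=\lfloor p^2/1000\rfloor$ *rounds*, and each round has $\lceil m/p\rceil\le2m/p$ moves. This covers at least $mp^2/5000$ moves. Since the hulls only grow, it suffices to prove the assertion at the end.

Initially all indices are *live*. At most $m/p$ of them will be retired in each phase, so at least $3m/4$ always remain live. Put $\theta=p^{-4}$.

*One phase.* At the start of a phase the region is a cube of dimension at least $p/2$. In the first phase it is $[-1/p,1/p]^p$. Use scaled orthonormal coordinates $(x,y)$ in which the cube is $[-1,1]^a\times[-1,1]^b$, with $a,b\ge p/5$. In round $t$ the region is
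$$\bigl(x_t+[-\rho_t,\rho_t]^a\bigr)\times[-1,1]^b,\qquad\rho_t=\theta^{t-1},\quad x_1=0 .$$

At the end of round $t$, consider each ordered pair of distinct indices that have together received at least one and at most $p/5$ points in this phase. There is an affine function $\psi(x)$ that vanishes at these points and whose gradient has $\ell_1$-norm $1$. Fix one such function for each pair, and call the pair *spoiled* if $|\psi(x_{t+1})|\le2\rho_{t+1}$.

Some coefficient of $\psi$ has absolute value at least $1/p$. So a uniform choice of $x_{t+1}$ in $x_t+[-\rho_t/2,\rho_t/2]^a$ spoils a given pair with probability at most $4p\theta$. The adversary chooses a point that spoils at most $4p\theta m^2$ pairs.

For a pair that is not spoiled, one of the functions $\pm\psi/\rho_{t+1}$, call it $\varphi_{t+1}$, has three properties. It vanishes at the points the pair has received so far in the phase. It is at least $1$ on $x_{t+1}+[-\rho_{t+1},\rho_{t+1}]^a$. And it has absolute value at most $2\theta^{-J}$ on $[-1,1]^a$. As long as a pair has received no point, we take the constant function $1$ instead.

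The phase has at most $mp/500$ moves, so at most $m/50$ indices receive more than $p/10$ points. The other live indices form at least $m^2/4$ ordered pairs. At most $J(2m/p)^2\le m^2/250$ pairs receive points in a common round, and at most $4p\theta Jm^2\le m^2/250$ are ever spoiled. Hence there are live indices $i',i''$, each with at most $p/10$ points, that share no round and whose pair is never spoiled.

We construct an affine function $f(x)$ with
$$f\ge1\ \text{ at the new points of }i',\qquad f\le-1\ \text{ at the new points of }i'',\qquad f(x_{J+1})=0,\tag{2}$$
where *new* means received in this phase. Write $\|f\|$ for the maximum of $|f|$ on $[-1,1]^a$. Start with $f=0$ and go through the rounds in order. If $i'$ receives points in round $t$, add $(1+\|f\|)\varphi_t$. If $i''$ does, subtract this function. The values at earlier new points of the pair do not change. Finally add the multiple of $\varphi_{J+1}$ that makes $f(x_{J+1})=0$. There are at most $p/5+1$ modifications, and each multiplies $1+\|f\|$ by at most $3\theta^{-J}$. Thus $\|f\|\le2^{O(p^3\log p)}$.

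Next choose $w\in\{-1,1\}^b$ at random. By Hoeffding's inequality, a given point $(x,y)$ of the cube has $w^Ty>b/4$ with probability at most $e^{-b/32}$. For large $p$ there is therefore a choice of $w$ for which at most $m/p$ new points have this property. Retire the indices that own them. The function $g(y)=2-4w^Ty/b$ then satisfies
$$g\ge1\ \text{ at the new points of every index that remains live},\qquad g(w/2)=0.\tag{3}$$

The next phase takes place in a flat through $(x_{J+1},w/2)$ on which $f=g=0$ and whose dimension is smaller by two. Its region is a cube of half-width $\theta^J/p$ in this flat, centered at that point. This cube lies in the previous region. In particular, *$f$ and $g$ vanish at all points chosen in later phases*.

In the original coordinates all these cubes have width at least $2^{-O(p^3\log p)}$. Extend the functions $f$ and $g$ of each phase to $\mathbb R^p$ by orthogonal projection onto the flat of that phase. They then have a common Lipschitz constant $M=2^{O(p^3\log p)}$ with $M\ge1$. Each vanishes somewhere in $\mathbb B^p$, so $|f|,|g|\le2M$ on $\mathbb B^p$.

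*The final position.* Let $\gamma=2^{-p^5}$. Suppose that there are points $c_i\in\operatorname{conv}C_i$ at mutual distances at most $2\gamma$. Write each $c_i$ as a convex combination of $C_i$, and put $\gamma_j=(19M^2)^j\gamma$. We claim that, if $i$ is live after phase $j$, then the points from the first $j$ phases have total coefficient at most $\gamma_j$ in $c_i$.

This is trivial for $j=0$. For the inductive step, let $\nu_i$ be the total coefficient of the points from phase $j$ in $c_i$, and let $i',i'',f,g$ belong to phase $j$. For an index that is live at the start of this phase, earlier points contribute at most $2M\gamma_{j-1}$ in absolute value to $f(c_i)$ and to $g(c_i)$. Later points contribute nothing. By (2),
$$\nu_{i'}-4M\gamma_{j-1}\le f(c_{i'})-f(c_{i''})\le2M\gamma .$$
So $\nu_{i'}\le6M\gamma_{j-1}$, and consequently
$$g(c_{i'})\le2M(\nu_{i'}+\gamma_{j-1})\le14M^2\gamma_{j-1}.$$
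If $i$ remains live, then (3) gives
$$\nu_i\le g(c_i)+2M\gamma_{j-1}\le g(c_{i'})+2M\gamma+2M\gamma_{j-1}\le18M^2\gamma_{j-1}.$$
This proves the claim.

For an index that is live at the end we obtain $1\le(19M^2)^{p/4}2^{-p^5}$. This is false for large $p$. $\square$

*Proof of Theorem 2.3.* We associate with each point $y$ of the region a set $E(y)$ of the form $a+A[z]$; the choices are specified below. The oracles answer according to the *provisional bodies*
$$\tilde K_i=\operatorname{conv}\Bigl(\bigcup\{\text{sets accepted so far by }i\}\ \cup\ \bigcup_{y\in P}\bigl(E(y)+\varepsilon\mathbb B^d\bigr)\Bigr).$$

If a queried set $a+A[z]$ lies in $\tilde K_i$, it is *accepted*, and one move of the game is made for the index $i$. Otherwise a point of the queried set is separated from $\tilde K_i$, and the normal vector is returned, rounded as far as the error bound of the query allows. Repeated queries receive the same answer. The bodies $\tilde K_i$ never grow, and they keep all accepted sets. So at any time they form an instance that is consistent with all answers given.

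Suppose that an algorithm always stops within $mp^2/5000-m$ calls. It cannot output a subfamily, since every $\tilde K_i(-\varepsilon)$ contains $E(y)$ for all $y\in P$. So it outputs a set $a+A[z]$. Submit this set to all $m$ oracles, and let $K_i$ be the provisional bodies after that. Correctness on this instance forces all $m$ queries to be accepted. We choose the moves so that this contradicts Lemma 4.1.

*Case 1: WEAK HELLY, or WEAK FAT HELLY with $k\le d$.* Let $p=d$. For WEAK HELLY put $A=\{0\}$; otherwise put $A=A_1=\dots=A_k=\mathbb B^d$. Let $E(y)=y+A$. We maintain the property that $a\in\operatorname{conv}C_i+\varepsilon\mathbb B^d$ for every set $a+A$ accepted by $i$. It implies
$$\tilde K_i\subset\operatorname{conv}(C_i\cup P)+A+\varepsilon\mathbb B^d .$$
If a new set $a+A$ is accepted, cancellation of $A$ gives $a\in\operatorname{conv}(C_i\cup P)+\varepsilon\mathbb B^d$. As $P$ is convex, there is a single $y\in P$ with $a\in\operatorname{conv}(C_i\cup\{y\})+\varepsilon\mathbb B^d$. The move adds this $y$ to $C_i$. In the end the output vector $a$ is within $\varepsilon\le2^{-p^5}$ of all hulls, a contradiction.

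*Case 2: WEAK FAT HELLY with $k>d$.* Let $p=k-1$, and put
$$N=2^{k^5}mk^4,\qquad\tau=N^{-2k}/10 .$$
For large $n$ the hypothesis on $\varepsilon$ gives $\varepsilon\le\tau/N$. Define
$$s(\phi)=\bigl(\sin(2N\phi),\sin(2N^2\phi),\dots,\sin(2N^p\phi)\bigr).$$
Every $w\in[-1,1]^p$ is within $4\pi/N$ of some $s(\phi)$ in the maximum norm. Indeed, for $j=1,\dots,p$ in turn, increase $\phi$ by less than $\pi/N^j$ so as to make the $j$th coordinate correct. The later increments change that coordinate by at most $2\pi/(N-1)$.

The function $h_j=1+\tau s_j$ satisfies $h_j+h_j''>0$, so it is the support function of a planar convex body $D_j$. Let $D_k$ be the unit disk, and put $A_j=D_j\times[-1,1]^{d-2}$. These bodies contain $\frac12\mathbb B^d$. Write $x=(\zeta_1,\dots,\zeta_p)$. The support function of $A[z]$ in the direction $(\cos\phi,\sin\phi,0,\dots,0)$ is
$$1+\tau\,s(\phi)^Tx .$$
Play the game in the ball of radius $1/(2k)$ about $(1/(2k),\dots,1/(2k))$. Each point $y$ of this ball corresponds to some $z\in T^k$, and we put $E(y)=A[z]$.

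Since $s$ vanishes at all multiples of $\pi/2$, the support function of $\tilde K_i$ never exceeds $1+\varepsilon$ in the four corresponding directions. Hence the first two coordinates of $a$ are at most $\varepsilon$ in absolute value for every accepted set $a+A[z]$.

Let $X_i$ be the set of parameters $x$ of the sets accepted so far by $i$. If a new set with parameter $x$ is accepted, comparison of support functions gives
$$s(\phi)^Tx\le\max_{x'\in X_i\cup P}s(\phi)^Tx'+4\varepsilon/\tau\qquad\text{for all }\phi .$$
Any two parameters have $\ell_1$-distance at most $2$. Approximating an arbitrary unit vector by some $s(\phi)$, we see that $x$ is within $8\pi/N+4\varepsilon/\tau\le30/N$ of $\operatorname{conv}(X_i\cup P)$. It is therefore within $30/N$ of $\operatorname{conv}(X_i\cup\{y\})$ for some $y\in P$. The move adds this $y$ to $C_i$.

By induction, after $t$ moves every point of $X_i$ is within $30t/N$ of $\operatorname{conv}C_i$. As $t\le mk^2$, the parameter of the output is within $2^{-p^5}/(2k)$ of all hulls. This contradicts Lemma 4.1, scaled by $1/(2k)$.

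In both cases all bodies lie in $n\mathbb B^d$, and $m\ge p\ge(n-1)/2$. Thus $mp^2/5000-m\ge10^{-5}mn^2$ for large $n$. $\square$
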